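# What the exclusion restriction is worth: minimax rates in triangular models with a nearly separable first stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the outcome function of an additively separable triangular model can be estimated when the continuous instrument also has an unknown direct effect on the outcome. Two numbers govern the answer: a bound $T$ on one linear functional of the direct effect, and a measure $\kappa$ of the first-stage interaction that no transformation removes. With $m\ge3$ derivatives of the outcome function and $s\ge3$ of the first stage, the minimax rate at a point is

$$n^{-m/(2m+1)}+\min\Big\{T,\ \frac1{\sqrt n\,\kappa}+\frac1{n\,\kappa^{2+1/(2s)}}\Big\},$$

uniformly in $T$ and $\kappa$. Dropping the exclusion restriction therefore costs nothing in rate exactly when $\kappa\gtrsim n^{-1/(4m+2)}$, and leaves consistent estimation possible exactly when $\kappa\gg n^{-2s/(4s+1)}$. One estimator attains the rate without knowing $\kappa$ or the first stage. It also yields an honest uniform band whose width has the minimax order.

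## 1. Introduction

We consider the estimation of $g$ in the system

$$Y=g(X)+k(Z)+\varepsilon,\qquad X=h(Z,\eta).\tag{1.1}$$

All variables are scalar, $X$ and $Z$ are continuous, and $Z$ is independent of $(\varepsilon,\eta)$. The functions $g$, $k$ and $h$ are unknown, and $h$ is strictly increasing in $\eta$.

Sunada (2026) treats the case $k=0$, in which the instrument is excluded from the outcome equation. He obtains a closed form for $g'$, estimates $g$ at the regression rate $n^{-m/(2m+1)}$, and observes that no restriction on the first stage, separability included, improves that rate. A direct effect breaks his formula. With $V=F_{X|Z}$, it returns

$$g'(x)-k'(z)\,\frac{\nabla_xV(x|z)}{\nabla_zV(x|z)}.$$

The error has a shape dictated by the first stage, and when $z$ and $\eta$ interact it cannot in general be mistaken for a function of $x$. So nonseparability, which has no bearing on the rate under exclusion, can stand in for exclusion. We ask at what price. How nonseparable must the first stage be before a sample of size $n$ can do without the restriction, and what is lost short of that?

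We give three results. The first reduces the exclusion restriction to one number, the covariance $t$ of $k(Z)$ with the standardized rank of $Z$. Given $t$, recovering $g$ is well posed uniformly over first stages, separable or not.

The second, and main, result is the minimax rate displayed in the abstract. When nothing is assumed about the size of the direct effect beyond a fixed bound, it has four regimes.

| Nonseparability | Minimax rate for $g(x)$ |
|---|---|
| $\kappa\gtrsim n^{-1/(4m+2)}$ | $n^{-m/(2m+1)}$ |
| $n^{-s/(2s+1)}\lesssim\kappa\lesssim n^{-1/(4m+2)}$ | $n^{-1/2}\kappa^{-1}$ |
| $n^{-2s/(4s+1)}\lesssim\kappa\lesssim n^{-s/(2s+1)}$ | $n^{-1}\kappa^{-2-1/(2s)}$ |
| $\kappa\lesssim n^{-2s/(4s+1)}$ | $1$ |

The third regime arises because the first stage is unknown. Inside it, the interaction that identifies $g$ is smaller than the usual nonparametric error in estimating the first stage, and $g$ can still be estimated consistently.

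The third result is a band for $g$ whose coverage holds uniformly over the model, including the part where $g$ is not identified. Its width adapts to $\kappa$.

The qualitative side of the question rests on familiar ideas, and we do not claim it. Newey, Powell and Vella (1999) identify additive components through the absence of an additive relation among their arguments. Here such a relation is an interaction removable by transformation, as in Kruskal (1965) and Breiman and Friedman (1985). That there is at most one, up to scale, is a classical fact about planar three-webs (Blaschke and Bol, 1938).

The closest work on estimation without exclusion concerns parametric effects. Klein and Vella (2010), Lewbel (2012) and Tchetgen Tchetgen, Sun and Walter (2021) use heteroskedasticity. Guo, Zheng and Bühlmann (2022) and Gao and Wang (2023) restrict the direct effect and use nonlinearity of $\mathbb E[X|Z]$, and the former also measure the strength of that nonlinearity. Tian and Zhi (2026) derive moment inequalities from shifts in the first-stage error. D'Haultfœuille, Hoderlein and Sasaki (2024) test and relax exclusion in control function models at points where the instrument is locally irrelevant; our assumptions provide no such point. Bounding the direct effect follows Conley, Hansen and Rossi (2012). None of these papers gives a minimax rate for a nonparametric $g$.

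Our last rate term is related to the theory of many weak instruments in linear models, where the concentration parameter must exceed the square root of the number of instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Here the weakly identified direction is itself an unknown function, and it must be separated from three nonparametric components, one of which has an unobserved argument. Minimax rates under weak identification are also available for nonparametric IV regression (arXiv:2612.39251). That problem is ill posed and maintains exclusion.

Section 2 gives the reduction to one number. Section 3 presents the estimator, the two bounds and the band. Proofs are in the appendices.

## 2. Identification

**Assumption 2.1.** (i) $Z$ and $\eta$ are continuously distributed, and $(\varepsilon,\eta)$ is independent of $Z$. (ii) $h(z,\cdot)$ is strictly increasing for each $z$. (iii) $g(0)=0$.

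These conditions are also imposed by Sunada (2026). Let $U=F_\eta(\eta)$, the control variable of Imbens and Newey (2009). Our estimator uses only the ordering of the instrument, so we relabel $Z$ as $F_Z(Z)$. Then $Z$ and $U$ are independent and uniform on $[0,1]$, and $X=Q(Z,U)$, where $Q(z,\cdot)$ is the conditional quantile function. With $\lambda(u)=\mathbb E[\varepsilon|U=u]$,

$$\mu(z,u):=\mathbb E[Y|Z=z,U=u]=g(Q(z,u))+k(z)+\lambda(u).$$

Fix a range of ranks $\mathcal U=[u_0,u_1]$ in the interior of a compact interval $\mathcal U'\subset(0,1)$. Put

$$\mathcal R=[0,1]\times\mathcal U,\quad\mathcal R'=[0,1]\times\mathcal U',\quad\mathcal I=Q(\mathcal R),\quad\mathcal I'=Q(\mathcal R').$$

We estimate $g$ on a fixed nondegenerate compact interval $\mathcal X_0$ containing $0$.

**Assumption 2.2.** For integers $m,s\ge3$ and a constant $L\ge1$:

(i) $\|Q\|_{C^s(\mathcal R')}\le L$, and $Q_z,Q_u\ge1/L$ on $\mathcal R'$.

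(ii) $\|g\|_{C^m(\mathcal I')}\le L$, $k$ is $L$-Lipschitz, $\|\lambda\|_{C^2(\mathcal U')}\le L$, and $\operatorname{Var}(\varepsilon|U=u)\le L$ on $\mathcal U'$.

(iii) $\mathcal X_0$ lies in $\mathcal I$, at distance at least $1/L$ from its endpoints.

The bound on $Q_z$ is the relevance condition, with its sign fixed by the labelling of $Z$. Nothing is required outside $\mathcal U'$, so the support of $X$ may be unbounded and need not move with $Z$. An unbounded instrument can first be restricted to a compact interval, which preserves Assumption 2.1. Throughout, $c$ and $C$ denote positive constants that depend only on $m,s,L,\mathcal U,\mathcal U',\mathcal X_0$ and the kernel chosen below.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal R)$ under the uniform probability. Let $M$ be the orthogonal projection that removes all additive functions $b_1(z)+b_2(u)$. For a function $a$ on $\mathcal I$, write $Aa=M(a\circ Q)$, and let $\operatorname{sd}(a)$ be the standard deviation of $a\circ Q$ on $\mathcal R$. The *nonseparability* of the first stage is

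$$\kappa_Q=\inf\big\{\|Aa\|:\operatorname{sd}(a)=1\big\}\in[0,1].$$

Thus $\kappa_Q^2$ is the smallest share of the variance of a transformation of $X$ that is due to interaction between $Z$ and $U$. It is the Breiman–Friedman criterion applied to the first stage.

Put $\zeta(z)=\sqrt{12}\,(z-\tfrac12)$ and

$$t=\langle k,\zeta\rangle,\qquad M_+F=MF+\langle F,\zeta\rangle\zeta,\qquad Ba=M_+(a\circ Q).$$

The operator $M_+$ is again an orthogonal projection. It eliminates $\lambda$, and all of $k$ except $t$:

$$M_+\mu=Bg+t\zeta.\tag{2.1}$$

**Proposition 2.3.** *Under Assumption 2.2(i):*

*(i) $\operatorname{sd}(a)\le C\|Ba\|$ whenever $a\circ Q\in L^2(\mathcal R)$.*

*(ii) $\|\zeta-Ba\|\ge\kappa_Q/2$ for every such $a$. There is a function $\phi$ with $\|\phi\|_{W^{s,\infty}(\mathcal I)}\le C$ and $\|\zeta-B\phi\|\le C\kappa_Q$.*

*Proof.* See Appendix A. □

Equation (2.1) is a partially linear regression. By (i), its nonparametric part is well conditioned for every first stage. By (ii), the regressor $\zeta$ retains variation of exact order $\kappa_Q$ once that part is projected out. Weak identification is therefore confined to a single direction, which can be taken smooth.

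*Remark 2.4.* We have $\kappa_Q=0$ exactly when $\phi\circ Q=b_1+b_2$ for some nonconstant $\phi$. In that case $(g+\tau\phi,\,k-\tau b_1,\,\lambda-\tau b_2)$ produces the same $\mu$ on $\mathcal R$ for every $\tau$. The logistic first stage in Sunada's simulations is of this kind.

Small values of $\kappa_Q$ also arise easily. If $X=Z+e^{\theta Z}\eta$ with $\theta$ small, then $1+\theta X=(1+\theta Z)(1+\theta\eta)+O(\theta^3)$ on $\mathcal R$. Taking $a(v)=\theta^{-1}\log(1+\theta v)$ shows that $\kappa_Q=O(\theta^2)$. The first-order heteroskedasticity, which would identify a linear $g$, is of no use for a nonparametric one. ■

## 3. Estimation and inference

### 3.1 Estimation

Given a random sample of size $n$, let $p=\lfloor\sqrt{n/3}\rfloor$ and form three disjoint subsamples of size $p^2$. Sort each by $Z$, cut it into $p$ consecutive blocks of size $p$, and sort each block by $X$. Assign the $j$th unit of block $b$ to the cell

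$$\big(\tfrac{b-1}p,\tfrac bp\big]\times\big(\tfrac{j-1}p,\tfrac jp\big].$$

Any variable then defines a step function on $\mathcal R$. Let $\widehat X_1$ and $\widehat X_2$ be those obtained from $X$ in the first two subsamples, and $\widehat Y$ the one obtained from $Y$ in the third.

Let $P_K$ be the orthogonal projection that acts in $z$, for each $u$, onto piecewise polynomials of degree below $s$ on $K$ equal intervals. Estimate the first stage by

$$\widehat Q_i=P_N\widehat X_i,\qquad N=\lceil n^{1/6}\rceil,\quad i=1,2.$$

Let $\mathcal H$ be the space of functions $a$ on $\mathbb R$ with $a(0)=0$ and a weak third derivative in $L^2(\mathbb R)$. For $F\in L^2(\mathcal R)$, define a penalized fit and its residual:

$$\widehat S_iF=\arg\min_{a\in\mathcal H}\Big\{\|M_+(F-a\circ\widehat Q_i)\|^2+\frac1n\int(a''')^2\Big\},\qquad\widehat R_iF=M_+\big(F-(\widehat S_iF)\circ\widehat Q_i\big).$$

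The minimizer exists and is unique with probability tending to one. Otherwise set all estimates to zero.

We estimate $t$ by partialling out, as in Robinson (1988), with a split-sample instrument, as in Angrist and Krueger (1995):

$$\widehat d_K=\langle P_K\widehat R_1\zeta,\widehat R_2\zeta\rangle,\qquad\widehat t_K=\langle P_K\widehat R_1\zeta,\widehat R_2\widehat Y\rangle\big/\widehat d_K.$$

Let $\widehat K$ be the smallest $K\in\{1,2,4,\dots\}$ such that

$$K\le n^{2/(4s+1)}\quad\text{and}\quad\widehat d_K\ge K^{-2s}.$$

Put $\widehat\kappa=\widehat K^{-s}$. Given a bound $T$ on $|t|$, let $\widehat t$ be $\widehat t_{\widehat K}$ truncated to $[-T,T]$. If no $K$ qualifies, put $\widehat\kappa=\widehat t=0$.

Finally, let $J$ be a Lipschitz kernel of order $m$ supported on $[-1,1]$, and let $h_n=n^{-1/(2m+1)}$. The estimator is

$$\widehat g(x)=\ell_x\big(\widehat S_2(\widehat Y-\widehat t\zeta)\big),\qquad\ell_x(a)=\int J(v)\{a(x+h_nv)-a(h_nv)\}\,dv.$$

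For $T\in[0,L]$, let $\mathcal P(\kappa,T)$ be the set of models (1.1) that satisfy Assumptions 2.1 and 2.2 with $\kappa_Q\ge\kappa$ and $|t|\le T$. Since $|t|\le L$ always holds, $T=L$ places no further restriction on the direct effect. Define

$$e_n(\kappa)=\frac1{\sqrt n\,\kappa}+\frac1{n\,\kappa^{2+1/(2s)}},\qquad r_n(\kappa,T)=n^{-m/(2m+1)}+\min\{T,e_n(\kappa)\},$$

with $e_n(0)=\infty$.

**Theorem 3.1.** *For each $x\in\mathcal X_0$,*

$$\lim_{H\to\infty}\limsup_{n\to\infty}\ \sup_{T\in[0,L]}\ \sup_{\mathcal P(0,T)}\Pr\big(|\widehat g(x)-g(x)|>H\,r_n(\kappa_Q,T)\big)=0.$$

*Proof.* See Appendix B. □

The bound is in terms of the true $\kappa_Q$, which the estimator does not use. At $T=0$ it gives Sunada's rate for every first stage in the class, with the single condition $t=0$ in place of exclusion. The next result shows that no term can be improved.

**Theorem 3.2.** *Fix $x\in\mathcal X_0\setminus\{0\}$, and let $L$ be sufficiently large given $m,s,\mathcal U,\mathcal U',\mathcal X_0$. There are $\kappa_0,c_x>0$ such that, for all large $n$, all $\kappa\in[0,\kappa_0]$ and all $T\in[0,L]$,*

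$$\inf_{\tilde g}\ \sup_{\mathcal P(\kappa,T)}\Pr\big(|\tilde g(x)-g(x)|\ge c_x\,r_n(\kappa,T)\big)\ge\tfrac14.$$

*The infimum is over all estimators, including those that know $\kappa$.*

*Proof.* See Appendix C. □

*Remark 3.3.* The second term of $e_n$ is the cost of learning the first stage. If $Q$ were known, we could use it in place of $\widehat Q_i$ and omit $P_K$. Lemmas B.3 and B.4 would then give $\widehat t-t=O_p(n^{-1/2}\kappa_Q^{-1})$. When $Q$ is unknown, an interaction of size $\kappa$ can be spread over $\kappa^{-1/s}$ intervals of the instrument, and these act as that many weak instruments. The consistency threshold $n^{-2s/(4s+1)}$ coincides with Ingster's (1987) detection boundary for an $s$-smooth signal. ■

### 3.2 Uniform inference

The statistic $\widehat\kappa$ tells the researcher which regime applies, so it can set the width of a band. Let $\mathcal P'(\kappa,T)$ be the subset of $\mathcal P(\kappa,T)$ on which

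$$\mathbb E\big[e^{v\{\varepsilon-\lambda(u)\}}\,\big|\,U=u\big]\le e^{Lv^2}\qquad\text{for all }v\in\mathbb R,\ u\in\mathcal U'.$$

In this subsection take $h_n=(\log n/n)^{1/(2m+1)}$, and put $r_n'(\kappa,T)=h_n^m+\min\{T,e_n(\kappa)\}$.

**Theorem 3.4.** *For each $\alpha\in(0,1)$ there is a constant $H$ such that*

$$\liminf_{n\to\infty}\ \inf_{T\in[0,L]}\ \inf_{\mathcal P'(0,T)}\Pr\Big(\sup_{\mathcal X_0}|\widehat g-g|\le H\,r_n'(\widehat\kappa,T)\le H^2\,r_n'(\kappa_Q,T)\Big)\ge1-\alpha.$$

*For $L$ and $\kappa$ as in Theorem 3.2, $r_n'(\kappa,T)$ is the minimax rate over $\mathcal P'(\kappa,T)$ in the supremum norm on $\mathcal X_0$.*

*Proof.* See Appendix D. □

The band $\widehat g\pm Hr_n'(\widehat\kappa,T)$ is therefore honest over a class that includes separable first stages, and its width has the order attainable with $\kappa_Q$ known. Unlike Sunada's bootstrap band, it is conservative. The constant $H$ depends on $L$, and our proof does not compute it. Replacing $H$ by any diverging sequence gives coverage tending to one uniformly.

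## Appendix A. Proof of Proposition 2.3

Let $f$ be the density of $Q$ under the uniform law on $\mathcal R$. The value $f(v)$ is comparable to the length of $\{z:Q(z,u_0)\le v\le Q(z,u_1)\}$. The bounds on $Q_z$ and $Q_u$ therefore give

$$c\operatorname{dist}(v,\partial\mathcal I)\le f(v)\le C\operatorname{dist}(v,\partial\mathcal I),\qquad v\in\mathcal I.\tag{A.1}$$

The key fact is that a transformation which nearly removes the interaction is close to a uniformly smooth one.

**Lemma A.1.** *For each $a\in C^s(\mathcal I)$ there is $\tilde a$ with*

$$\|\tilde a\|_{C^s(\mathcal I)}\le C\|a\circ Q\|,\qquad\|(a-\tilde a)\circ Q\|\le C\|Aa\|.$$

*Proof.* Fix smooth probability densities $\chi_1$ and $\chi_2$ with compact supports in the interiors of $[0,1]$ and $\mathcal U$. For $F=a\circ Q$, put

$$b_1(z)=\int F(z,u)\chi_2(u)\,du,\qquad b_2(u)=\int\{F(z,u)-b_1(z)\}\chi_1(z)\,dz.$$

The map $F\mapsto G:=F-b_1-b_2$ is bounded on $L^2(\mathcal R)$ and annihilates additive functions. Hence $\|G\|\le C\|Aa\|$.

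For $1\le j\le s$, the derivative $\partial_z^jF$ is $a^{(j)}(Q)Q_z^j$ plus lower derivatives of $a$ with bounded coefficients. Write $a^{(j)}(Q)=Q_u^{-1}\partial_u\{a^{(j-1)}(Q)\}$ and integrate by parts in $u$. This gives

$$|b_1^{(j)}(z)|\le C\sum_{i<j}\int_{\operatorname{supp}\chi_2}|a^{(i)}(Q(z,u))|\,du.$$

The same holds for $b_2$ with the variables exchanged. The values of $Q$ in these integrals stay a fixed distance from $\partial\mathcal I$, so $f\ge c$ there. Consequently

$$\|b_1\|_{C^j}+\|b_2\|_{C^j}\le\begin{cases}C\|a\circ Q\|,&j=1,\\ C\|a\|_{C^{j-1}},&2\le j\le s.\end{cases}\tag{A.2}$$

We now turn $b_1+b_2$ back into a function on $\mathcal I$. Consider the curves

$$u_\theta(z)=u_0+(u_1-u_0)\{z+\theta z(1-z)\},\qquad|\theta|\le\tfrac12.$$

They are increasing and join the two extreme corners of $\mathcal R$. For $0<z<1$, the map $(z,\theta)\mapsto(z,u_\theta(z))$ is injective, with Jacobian $(u_1-u_0)z(1-z)$. So some $\theta$ satisfies

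$$\int_0^1G(z,u_\theta(z))^2\,z(1-z)\,dz\le\|G\|^2.$$

The function $q(z)=Q(z,u_\theta(z))$ maps $[0,1]$ onto $\mathcal I$, and both $q$ and $q^{-1}$ are bounded in $C^s$. Define $a^+$ by

$$a^+(q(z))=b_1(z)+b_2(u_\theta(z)).$$

Then $(a-a^+)(q(z))=G(z,u_\theta(z))$, and (A.1) gives $f(q(z))\le Cz(1-z)$. Hence $\|(a-a^+)\circ Q\|\le C\|Aa\|$, and so also $\|Aa^+\|\le C\|Aa\|$. Moreover $\|a^+\|_{C^j}$ obeys the bounds in (A.2). Applying $a\mapsto a^+$ a total of $s$ times produces $\tilde a$. □

*Proof of part (i).* By density it suffices to treat $a\in C^s(\mathcal I)$. Suppose no uniform constant exists. Then there are admissible $Q_l$ and functions $a_l$ such that $a_l\circ Q_l$ has mean zero and norm one, while $\|M_+(a_l\circ Q_l)\|\to0$.

By Lemma A.1, the functions $F_l=\tilde a_l\circ Q_l$ are bounded in $C^s(\mathcal R)$ and $\|F_l-a_l\circ Q_l\|\to0$. Along a subsequence, $F_l\to F$ and $Q_l\to Q$ in $C^1(\mathcal R)$. The limit $F$ has mean zero and norm one, and it satisfies $M_+F=0$ and $F_zQ_u=F_uQ_z$. Thus $F=b_1+b_2$ with

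$$\langle b_1,\zeta\rangle=0,\qquad b_1'(z)Q_u(z,u)=b_2'(u)Q_z(z,u).$$

So $b_1'(z)$ and $b_2'(u)$ have the same sign for every pair $(z,u)$, and that sign is constant. If it is zero, $F$ is constant. Otherwise $b_1$ is strictly monotone and $\langle b_1,\zeta\rangle\ne0$. Both cases are contradictions.

*Proof of part (ii).* Let $\nu(a)=\langle a\circ Q,\zeta\rangle$, so that $|\nu(a)|\le\operatorname{sd}(a)$. Then

$$\|\zeta-Ba\|^2=\{1-\nu(a)\}^2+\|Aa\|^2\ge\{1-\nu(a)\}^2+\kappa_Q^2\nu(a)^2\ge\kappa_Q^2/4.$$

For the second claim, $\phi=0$ works when $\kappa_Q$ exceeds a small constant. Otherwise take a small $\kappa'>\kappa_Q$. By density there is $a\in C^s(\mathcal I)$ with $a\circ Q$ of mean zero and norm one, and $\|Aa\|\le\kappa'$. Lemma A.1 gives $\|A\tilde a\|\le C\kappa'$ and $\operatorname{sd}(\tilde a)\ge1/2$. Part (i) then forces $|\nu(\tilde a)|\ge c$.

The function $\phi=\tilde a/\nu(\tilde a)$ is bounded in $C^s$, and $\|\zeta-B\phi\|=\|A\phi\|\le C\kappa'$. If $\kappa_Q>0$, take $\kappa'=2\kappa_Q$. If $\kappa_Q=0$, let $\kappa'\downarrow0$ and pass to a uniform limit, which retains the $W^{s,\infty}$ bound. □

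## Appendix B. Proof of Theorem 3.1

Write $\kappa=\kappa_Q$. All $O_p$ and $o_p$ statements are uniform over the model class and over $T$. For elements of a Hilbert space they refer to the norm.

The projections $P_K$ commute with $M_+$, are uniformly bounded on $L^\infty$, and are nested along powers of two. They approximate functions with $s$ bounded derivatives in $z$ to within $CK^{-s}$.

Call a random element $\Xi$ of $L^2(\mathcal R)$ a *noise* if

$$\mathbb E\langle\omega,\Xi\rangle^2\le C\|\omega\|^2/n\qquad\text{for every fixed }\omega.$$

Sums of noises are noises. So is the image of a noise under an operator of norm at most $C$ that is independent of it. For a fixed Hilbert–Schmidt operator $\Gamma$, summing over an orthonormal basis gives

$$\mathbb E\|\Gamma\Xi\|^2\le C\|\Gamma\|_{\rm HS}^2/n.\tag{B.1}$$

Call $\Xi$ a *sectional noise* if, for every $u\in\mathcal U$ and every $\omega\in L^2[0,1]$,

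$$\mathbb E\Big(\int\omega(z)\Xi(z,u)\,dz\Big)^2\le\frac Cn\int\omega^2.$$

By Jensen's inequality a sectional noise is a noise. The property is preserved by $P_N$ and by multiplication by a fixed bounded function. It implies $\mathbb E\|P_K\Xi\|^2\le CK/n$.

**Lemma B.1.** *There are independent $\Xi_1,\Xi_2,\Xi_3$, one from each subsample, of which the first two are sectional noises and the third is a noise, such that*

$$\widehat Q_i=Q+\Xi_i+O_p(n^{-1/2}),\qquad\widehat Y=\mu+\Xi_3+O_p(n^{-1/2}).$$

*Also $\|\widehat Q_i-Q\|=O_p(n^{-5/12})$ and $\|\widehat Q_i-Q\|_\infty=o_p(1/N)$.*

*Proof.* Work within one subsample. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, there is $\Delta_n=O_p(n^{-1/2})$ such that every instrument value in each block $b$ is within $\Delta_n$ of every $z\in(\frac{b-1}p,\frac bp]$.

The blocks depend only on the instrument, so the values of $U$ in them are independent and uniform. On cell $(b,j)$, let $U^*$ be the $j$th smallest value of $U$ in block $b$, and put $D=U^*-j/(p+1)$. The variable $D$ is centered and independent across blocks. By DKW it is sub-Gaussian with scale $Cp^{-1/2}$. It follows that $D$ is a sectional noise and that

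$$\|D^2\|=O_p(n^{-1/2}),\qquad\|D\|_\infty=O_p\big(n^{-1/4}\sqrt{\log n}\big).$$

In particular, with probability tending to one, $U^*$ stays in a fixed compact subset of the interior of $\mathcal U'$.

Let $(\widehat Z,\widehat U,\widehat X)$ describe the unit assigned to the cell. At least $j$ units in the block have $U\le U^*$, and each of them has $X\le Q(z,U^*)+L\Delta_n$. At least $p-j+1$ have $U\ge U^*$, and each of them has $X\ge Q(z,U^*)-L\Delta_n$. Thus $|\widehat X-Q(z,U^*)|\le L\Delta_n$, and

$$|Q(\widehat Z,\widehat U)-Q(\widehat Z,U^*)|\le2L\Delta_n.$$

Monotonicity and $Q_u\ge1/L$ now give $|\widehat U-U^*|\le2L^2\Delta_n$. For $F=Q$ or $F=\mu$, Taylor expansion in $u$ yields

$$F(\widehat Z,\widehat U)=F+F_uD+O(\Delta_n+p^{-1}+D^2).$$

The claims about $\widehat Q_i$ follow with $\Xi_i=P_N(Q_uD)$, because $N^{-s}\le n^{-1/2}$ and $\sqrt{N/n}\le Cn^{-5/12}$.

For $\widehat Y$, take $\Xi_3=\mu_uD+\widehat\xi$, where $\widehat\xi$ is the step function of $\xi=\{\varepsilon-\lambda(U)\}\mathbf 1\{U\in\mathcal U'\}$. Given all values of $(Z,U)$, its entries are independent and centered, with bounded variance, on cells of area $p^{-2}$. So it is a noise. □

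We next express the penalized fit as a projection. Work in $L^2(\mathcal R)\oplus L^2(\mathbb R)$, identify $F\in L^2(\mathcal R)$ with $(F,0)$, and suppress the index $i$. For $a\in\mathcal H$, put

$$\mathbf Ba=(Ba,\ n^{-1/2}a'''),\qquad\widehat{\mathbf B}a=(M_+(a\circ\widehat Q),\ n^{-1/2}a''').$$

For fixed $n$, Proposition 2.3(i) makes $\|\mathbf Ba\|$ equivalent to $|a'(0)|+|a''(0)|+\|a'''\|_{L^2}$. So $\mathbf B$ is injective with closed range. Let $\Pi$ be the projection onto that range, let $S=\mathbf B^{-1}\Pi$, and let $RF$ be the first component of $(1-\Pi)M_+F$. Replacing $\mathbf B$ by $\widehat{\mathbf B}$ gives a projection $\widehat\Pi$ and the operators $\widehat S$ and $\widehat R$ of Section 3.

Normalize the function $\phi$ of Proposition 2.3 by $\phi(0)=0$. Extend $g$ beyond $\mathcal I'$, and $\phi$ beyond $\mathcal I$, by quadratic Taylor polynomials. Both then lie in $\mathcal H$, with third derivatives of norm at most $C$.

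**Lemma B.2.** *(i) With probability tending to one, $\widehat{\mathbf B}$ is injective with closed range. In operator norm,*

$$\|\widehat\Pi-\Pi\|+\|\mathbf B(\widehat S-S)\|=O_p(n^{-1/12}).$$

*(ii) For $a\in\{g,\phi\}$, the element $E_a=\widehat{\mathbf B}a-Ba$ satisfies*

$$E_a=M_+\{a'(Q)\Xi\}+O_p(n^{-1/2}),\qquad\|E_a\|=O_p(n^{-5/12}).$$

*(iii) For large $n$, $|\ell_x(a)|\le Ch_n^{-1/2}\|\mathbf Ba\|$ for all $a\in\mathcal H$ and $x\in\mathcal X_0$.*

*Proof.* (i) Let $v$ be within $1/N$ of $\mathcal I$. By (A.1), there is an interval $\mathcal G$ of length $1/N$, lying within $3/N$ of $v$, on which $f\ge c/N$. Let $\bar a$ be the mean of $a\circ Q$, and let $a_2$ be the quadratic Taylor polynomial of $a-\bar a$ at $v$. On $\mathcal G$, the Taylor remainder is at most $CN^{-5/2}\|a'''\|_{L^2}$. Equivalence of norms on quadratics gives

$$|a'(v)|\le CN^{3/2}\|a_2\|_{L^2(\mathcal G)}\le C\{N^2\operatorname{sd}(a)+N^{-3/2}\|a'''\|_{L^2}\}\le CN^2\|\mathbf Ba\|.$$

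On the event $\|\widehat Q-Q\|_\infty\le1/N$, therefore,

$$\|(\widehat{\mathbf B}-\mathbf B)a\|\le\epsilon_n\|\mathbf Ba\|,\qquad\epsilon_n=CN^2\|\widehat Q-Q\|=O_p(n^{-1/12}).$$

When $\epsilon_n\le1/2$, this makes $\widehat{\mathbf B}$ injective with closed range. It also gives $\|(1-\widehat\Pi)\Pi\|\le\epsilon_n$ and $\|(1-\Pi)\widehat\Pi\|\le2\epsilon_n$. The claim follows from

$$\widehat\Pi-\Pi=\widehat\Pi(1-\Pi)-(1-\widehat\Pi)\Pi,\qquad\mathbf B(\widehat S-S)=(\mathbf B-\widehat{\mathbf B})\widehat S+\widehat\Pi-\Pi.$$

(ii) Expand $a\circ\widehat Q$ around $Q$ and use Lemma B.1. The quadratic remainder has norm at most $C\|\widehat Q-Q\|_\infty\|\widehat Q-Q\|=o_p(n^{-1/2})$.

(iii) The functional $\ell_x$ annihilates constants, and $f\ge c$ near $\mathcal X_0$. Cauchy–Schwarz gives $|\ell_x(a)|\le Ch_n^{-1/2}\operatorname{sd}(a)$, and Proposition 2.3(i) applies. □

Outside the event used in (i), which depends only on the subsample concerned, we set $\widehat S=\widehat R=0$. This changes no $O_p$ statement. The product of the rates in (i) and (ii) is $n^{-1/2}$, so on $E_a$ the estimated operators may be replaced by the true ones at that cost.

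Put $\rho=R\zeta$, $\widehat\rho_i=\widehat R_i\zeta$ and $\rho_0=\zeta-B\phi$. Recall that $\|\rho_0\|\le C\kappa$.

**Lemma B.3.** *(i) $\|\rho\|\le C(\kappa+n^{-1/2})$. There are constants $c_1>0$ and $C_1\ge1$ such that $\|P_K\rho\|\ge c_1\kappa$ whenever $\kappa\ge C_1(K^{-s}+n^{-1/2})$.*

*(ii) With $\gamma_n=n^{-1/2}+\kappa n^{-1/12}$,*

$$\widehat\rho_i=\rho+\Theta_i+O_p(\gamma_n),$$

*where $\Theta_1$ and $\Theta_2$ are independent noises with $\mathbb E\|P_K\Theta_i\|^2\le CK/n$ for all $K$.*

*Proof.* (i) Let $v=\|(1-\Pi)\zeta\|$. Proposition 2.3(ii) gives

$$\kappa/2\le v\le\|\zeta-\mathbf B\phi\|\le C(\kappa+n^{-1/2}),$$

and $\|\rho\|\le v$. Smoothness of $\phi\circ Q$ gives $\|(1-P_K)\rho_0\|\le CK^{-s}$. By orthogonality,

$$v^2=\langle(1-\Pi)\zeta,\ \zeta-\mathbf B\phi\rangle\le\langle\rho,\rho_0\rangle+Cvn^{-1/2}\le C\kappa\|P_K\rho\|+Cv(K^{-s}+n^{-1/2}).$$

For large $C_1$ the last term is at most $v^2/2$, which proves the claim.

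(ii) We have $\zeta=\widehat{\mathbf B}\phi+\rho_0-E_\phi$. By Lemma B.2,

$$(1-\widehat\Pi)\zeta=(1-\widehat\Pi)(\rho_0-E_\phi)=(1-\Pi)(\rho_0-E_\phi)+O_p(\gamma_n).$$

Also $(1-\Pi)\rho_0=(1-\Pi)\zeta+O(n^{-1/2})$. Taking first components gives the expansion, with $\Theta_i=-R\{\phi'(Q)\Xi_i\}$.

To bound $P_K\Theta_i$, write $R=M_+-BS$. The part with $M_+$ has second moment at most $CK/n$, because $\phi'(Q)\Xi_i$ is a sectional noise. For the other part, by (B.1) it suffices to show $\|P_KBS\|_{\rm HS}^2\le CK$.

By Proposition 2.3(i), the map from $F$ to the centered version of $SF$ is bounded into $L^2(f)$. It is therefore enough to bound the operator $\Gamma_K:a\mapsto P_K(a\circ Q)$ on $L^2(f)$. The integral kernel $\pi_K$ of $P_K$ satisfies $\int\pi_K(z,z')^2\,dz\le CK$. Changing variables from $z'$ to $Q(z',u)$ shows that the functional $a\mapsto\Gamma_Ka(z,u)$ has squared norm

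$$\int\frac{\pi_K(z,z')^2}{Q_z(z',u)\,f(Q(z',u))}\,dz'.$$

Averaging over $(z,u)$ gives $\|\Gamma_K\|_{\rm HS}^2\le CK\langle1,1/f(Q)\rangle=CK|\mathcal I|$. □

**Lemma B.4.** *There is a noise $\Theta_3$, independent of the first subsample, such that*

$$\widehat R_2(\widehat Y-t\zeta)=\Theta_3+O_p(n^{-1/2}).$$

*Moreover,*

$$\ell_x\big(\widehat S_2(\widehat Y-t\zeta)\big)-g(x)=O_p\big(h_n^m+(nh_n)^{-1/2}\big),\qquad\sup_{x\in\mathcal X_0}|\ell_x(\widehat S_2\zeta)|=O_p(1+h_n^{-1/2}\kappa).$$

*Proof.* By (2.1) and Lemma B.1,

$$M_+(\widehat Y-t\zeta)=\widehat{\mathbf B}g-E_g+M_+\Xi_3+O_p(n^{-1/2}).$$

Apply $1-\widehat\Pi$ and Lemma B.2. This gives the first claim with

$$\Theta_3=\widehat R_2\Xi_3-R\{g'(Q)\Xi_2\}.$$

It is a noise because $\widehat R_2$ is a contraction independent of $\Xi_3$.

Applying $\ell_x\widehat S_2$ instead gives, uniformly in $x\in\mathcal X_0$,

$$\ell_x\big(\widehat S_2(\widehat Y-t\zeta)\big)=\ell_x(g)+\ell_x(\widehat S_2\Xi_3)-\ell_x\big(S\{g'(Q)\Xi_2\}\big)+O_p\big((nh_n)^{-1/2}\big).\tag{B.2}$$

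Each of the two middle terms is a functional of norm at most $Ch_n^{-1/2}$ applied to a noise independent of it. Also $|\ell_x(g)-g(x)|\le Ch_n^m$. This proves the second claim.

The third follows from $\widehat S_2\zeta=\phi+\widehat S_2(\rho_0-E_\phi)$, since $h_n^{-1/2}n^{-5/12}\to0$. □

*Proof of Theorem 3.1.* Put

$$\kappa_n=n^{-2s/(4s+1)},\qquad\bar K=n^{2/(4s+1)},\qquad\bar\kappa=\max\{\kappa,\kappa_n\}.$$

Then $\bar K^{-s}=\kappa_n$ and $\sqrt{\bar K}/n=\kappa_n^2$. Below, $K$ ranges over powers of two not exceeding $\bar K$.

*Step 1: the denominators.* Expand $\widehat d_K$ using Lemma B.3(ii). Apart from $\|P_K\rho\|^2$, there are three kinds of terms.

- The terms $\langle P_K\rho,\Theta_i\rangle$ have maximum $O_p(\bar\kappa\sqrt{\log n/n})=o_p(\bar\kappa^2)$.
- By independence, $\mathbb E\langle P_K\Theta_1,\Theta_2\rangle^2\le CK/n^2$. Summing over $K$ shows that the maximum of these terms is $O_p(\kappa_n^2)$.
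- Since the projections are nested, the terms containing a remainder are $O_p\{\gamma_n(\bar\kappa+\sqrt{\bar K/n})\}$, uniformly in $K$.

For the last group, use $\gamma_n=o(\bar\kappa)$, $n^{-1/2}\sqrt{\bar K/n}=\kappa_n^2$, and $\sqrt{\bar K/n}=\kappa_n\bar K^{1/4}\le\kappa_nn^{1/26}$. Altogether,

$$\max_K\big|\widehat d_K-\|P_K\rho\|^2\big|=o_p(\bar\kappa^2)+O_p(\kappa_n^2).\tag{B.3}$$

*Step 2: the selected dimension.* Whenever $\widehat K$ exists, $\widehat\kappa^2\le\widehat d_{\widehat K}$. Hence (B.3) gives $\widehat\kappa=O_p(\bar\kappa)$.

In the other direction, fix $\alpha>0$ and suppose $\kappa\ge H_0\kappa_n$. Let $K^*$ be the smallest power of two with

$$(K^*)^{-s}\le\kappa\min\{c_1/2,\ 1/(2C_1)\}.$$

Then $K^*\asymp\kappa^{-1/s}$. For large $H_0$ and $n$, we have $K^*\le\bar K$, and Lemma B.3(i) gives $\|P_{K^*}\rho\|\ge c_1\kappa$. By (B.3), we can choose $H_0=H_0(\alpha)$ so that, for large $n$,

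$$\widehat d_{K^*}\ge c_1^2\kappa^2/4\ge(K^*)^{-2s}$$

with probability at least $1-\alpha$. On that event $\widehat K\le K^*$ and $\widehat\kappa\ge c\kappa$. If instead $\kappa<H_0\kappa_n$, then $\bar\kappa\le H_0\kappa_n$. Thus

$$\max\{\widehat\kappa,\kappa_n\}/\bar\kappa\quad\text{and its reciprocal are }O_p(1).\tag{B.4}$$

*Step 3: the error in $t$.* Suppose again that $\kappa\ge H_0\kappa_n$. Truncation cannot increase the error, and $\widehat d_{\widehat K}\ge\widehat K^{-2s}$. So on the event $\widehat K\le K^*$,

$$|\widehat t-t|\le\sum_{K\le K^*}K^{2s}\,\big|\langle P_K\widehat\rho_1,\ \widehat R_2(\widehat Y-t\zeta)\rangle\big|.$$

Insert Lemma B.4. Condition on the first subsample for the terms in $\Theta_3$, and use Cauchy–Schwarz for the remainder. The weights are geometric and the projections are nested, so the sum is

$$O_p\big((K^*)^{2s}n^{-1/2}\big)\,\|P_{K^*}\widehat\rho_1\|.$$

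Lemma B.3 gives $\|P_{K^*}\widehat\rho_1\|=O_p(\kappa+\sqrt{K^*/n})$. The sum is therefore $O_p(e_n(\kappa))$.

We always have $|\widehat t-t|\le2T\le2L$. When $\kappa<H_0\kappa_n$, we also have $e_n(\kappa)\ge H_0^{-3}$. Since $\alpha$ was arbitrary, over the whole class

$$|\widehat t-t|=O_p\big(\min\{T,e_n(\kappa)\}\big).$$

*Step 4: the error in $g$.* By linearity and Lemma B.4,

$$|\widehat g(x)-g(x)|=O_p\Big(n^{-m/(2m+1)}+(1+h_n^{-1/2}\kappa)\min\{T,e_n(\kappa)\}\Big).$$

If $\kappa\le h_n^{1/2}$, this is the claim. Otherwise $\kappa\ge n^{-1/14}$, so $e_n(\kappa)\le2/(\sqrt n\,\kappa)$. The additional term is then $O_p((nh_n)^{-1/2})$, which has the order of the first. □

## Appendix C. Proof of Theorem 3.2

We compare two mixtures over first stages with random signs, a device used by Ingster (1987) and Robins et al. (2009). Every first stage in the mixture must have nonseparability at least $\kappa$, which is a statement about all transformations of $X$.

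*Step 1: the first stages.* Let $\eta$ have a smooth positive density on $\mathbb R$, with $F_\eta(w)=w$ on $\mathcal U'$. Let $\bar u$ be the midpoint of $\mathcal U$, and put $\beta=4+2\max_{v\in\mathcal X_0}|v|$. Choose smooth nonzero functions $\chi$ and $\psi$, each of integral zero, with compact supports in $(0,1)$ and $(\bar u,u_1)$ respectively.

For $\sigma\in\{-1,1\}^K$ and $0\le\delta\le c_2K^{-s}$, define

$$\theta_\sigma(z)=\sum_{j=1}^K\sigma_j\chi(2Kz-j+1),\qquad X=\beta(Z-\tfrac12)+W,$$

where $W$ solves

$$W+\delta\theta_\sigma(Z)\psi(W)=\eta.$$

Since $\|\delta\theta_\sigma\|_{C^s}\le Cc_2$, for small $c_2$ the solution is unique and strictly increasing in $\eta$. The implicit function theorem shows that Assumption 2.2(i) and (iii) hold for large $L$. Given $Z=z$, the density of $W$ is

$$f_\eta(w)\{1+\delta\theta_\sigma(z)\psi'(w)\}.\tag{C.1}$$

*Step 2: each of them has $\kappa_Q\ge c_3\delta$.* Assume $\delta>0$. On $\mathcal R_1=[0,1]\times[u_0,\bar u]$ we have $Q=\beta(z-\frac12)+u$. Given $a$, write

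$$a(v)=\alpha_0+\alpha_1v+a_1(v),$$

where $a_1\circ Q$ is orthogonal to $1$ and $\zeta$ on $\mathcal R_1$. Since $Q$ is additive there, $a_1\circ Q$ is within $C\|Aa\|$ of an additive function in $L^2(\mathcal R_1)$. Proposition 2.3(i), applied on $\mathcal R_1$, gives

$$\|a_1\circ Q\|_{L^2(\mathcal R_1)}\le C\|Aa\|.$$

Let $\omega(z,u)=\theta_\sigma(z)\psi(u)$. Then $M\omega=\omega$, and $\|\omega\|$ is a positive constant that does not depend on $K$ or $\sigma$. The support of $\omega$ lies in $[0,\frac12]\times[\bar u,u_1]$, which $Q$ maps into a fixed compact subset of the interior of $Q(\mathcal R_1)$. By (A.1) on both rectangles, $|\langle\omega,a_1\circ Q\rangle|\le C\|Aa\|$. We also have

$$\langle\omega,a\circ Q\rangle=\langle\omega,Aa\rangle,\qquad\langle\omega,Q\rangle=-\delta\|\omega\|^2+O(\delta^2).$$

For small $c_2$ it follows that $|\alpha_1|\le C\|Aa\|/\delta$.

The average of $\zeta\cdot(a\circ Q)$ over $\mathcal R_1$ is $\alpha_1\beta/\sqrt{12}$. It differs from the average over $\mathcal R$ by at most $C\|Aa\|$, because the two averages agree on additive functions. Hence $\|Ba\|\le C\|Aa\|/\delta$. Proposition 2.3(i) on $\mathcal R$ now gives $\operatorname{sd}(a)\le C\|Aa\|/\delta$, as required.

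Put $\kappa_0=c_2c_3$. For $0<\kappa\le\kappa_0$, choose

$$\delta=\kappa/c_3,\qquad K=\lfloor(c_2/\delta)^{1/s}\rfloor\asymp\kappa^{-1/s}.$$

For $\kappa=0$, choose $\delta=0$ and $K=1$.

*Step 3: the outcome equations.* For $\tau\in[0,1]$ and an independent standard normal $\xi$, let

$$g(v)=\tau v,\qquad k(z)=-\tau\beta(z-\tfrac12),\qquad\varepsilon=-\tau\eta+\xi.$$

This model belongs to $\mathcal P(\kappa,T)$ provided $\tau\beta/\sqrt{12}\le T$. It has $g(x)=\tau x$ and

$$Y=-\tau\delta\theta_\sigma(Z)\psi(W)+\xi.$$

Let $\bar P_\tau$ be the law of the sample when the signs are independent and uniform. The law of all the pairs $(Z,W)$ does not depend on $\tau$. Given these pairs, the signs remain independent; write $\pi_j$ for their conditional means.

Let $n_j$ be the number of observations in the $j$th interval of length $1/(2K)$. Let $v_j$ be the sum of $\{\tau\delta\theta_\sigma(Z)\psi(W)\}^2$ over them. It does not depend on $\sigma$, and $v_j\le C\tau^2\delta^2n_j$. The outcomes in that interval follow a mixture of two Gaussian laws with opposite means. The second moment of its likelihood ratio against the standard Gaussian is $\cosh v_j+\pi_j^2\sinh v_j$. Its Kullback–Leibler divergence is therefore at most

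$$\log(\cosh v_j+\pi_j^2\sinh v_j)\le\min\{v_j,\ v_j^2/2+\pi_j^2v_j\}.$$

Let $f_\pm$ be the joint density of the values of $W$ in the interval, given the instruments and $\sigma_j=\pm1$. By (C.1) and subadditivity of squared Hellinger distance,

$$\mathbb E[\pi_j^2\,|\,Z_1,\dots,Z_n]=\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int(\sqrt{f_+}-\sqrt{f_-})^2\le Cn_j\delta^2.$$

Since $\sum_j\mathbb En_j^2\le n+n^2/K$, we obtain

$$\mathrm{KL}(\bar P_\tau\,\|\,\bar P_0)\le C\tau^2\min\{n\delta^2,\ \delta^4(n+n^2/K)\}.$$

If $K\le n$, this is at most $C\tau^2/e_n(\kappa)^2$. If $K>n$, then $n\delta^2\le C$ and it is at most $C\tau^2$.

Take $\tau=c\min\{T,e_n(\kappa)\}$ with $c$ small. The models are then admissible, and Pinsker's inequality bounds the total variation distance between the mixtures by $1/2$. Every estimator thus errs by at least $\tau|x|/2$, with probability at least $1/4$, under some model in one of the mixtures.

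*Step 4: the regression term.* This is the argument of Stone (1980), which Sunada (2026) also uses. Fix one first stage from Step 1 with $K=1$ and $\delta=c_2$, so that $\kappa_Q\ge\kappa_0$. Take $k=0$ and $\varepsilon=\xi$. Compare $g=0$ with a smooth bump at $x$ of width $h_n$ and height $ch_n^m$. For large $n$, both models lie in every $\mathcal P(\kappa,T)$ with $\kappa\le\kappa_0$. Their divergence is at most $Cc^2nh_n^{2m+1}=Cc^2$, so the same testing argument gives a lower bound of order $n^{-m/(2m+1)}$.

The larger of the two lower bounds is at least half their sum. □

## Appendix D. Proof of Theorem 3.4

Under the added tail condition, $\langle\omega,\Xi_i\rangle$ is sub-Gaussian with scale $C\|\omega\|/\sqrt n$ for every fixed $\omega$. For $\widehat\xi$, this follows by conditioning on all values of $(Z,U)$. For $D$, it follows at each fixed $u$ from independence across blocks, and then by integrating the sub-Gaussian norm over $u$.

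The functionals $\ell_xS$ and $\ell_x\widehat S_2$ have norm at most $Ch_n^{-1/2}$. Since $J$ is Lipschitz, they are Lipschitz in $x$ with constant $Ch_n^{-3/2}$. Apply Dudley's entropy bound to the two middle terms of (B.2), conditioning on the second subsample for the first of them. Their suprema over $\mathcal X_0$ are

$$O_p\big(\sqrt{\log n/(nh_n)}\big)=O_p(h_n^m).$$

The other bounds in Appendix B are already uniform in $x$ and remain valid for the present bandwidth. Hence

$$\sup_{\mathcal X_0}|\widehat g-g|=O_p\big(r_n'(\kappa_Q,T)\big).$$

Because $e_n(\kappa_n)\ge1$ and $T\le L$, replacing $\kappa$ by $\max\{\kappa,\kappa_n\}$ changes $r_n'(\kappa,T)$ by a factor of at most $L$. Also $b^{-3}e_n(\kappa)\le e_n(b\kappa)\le e_n(\kappa)$ for $b\ge1$. By (B.4), the ratio $r_n'(\widehat\kappa,T)/r_n'(\kappa_Q,T)$ and its reciprocal are therefore $O_p(1)$. This proves the displayed statement.

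For the lower bound, the models in Appendix C have Gaussian errors given $U$, so they supply the term $\min\{T,e_n(\kappa)\}$. For the term $h_n^m$, follow Stone (1982). In Step 4 of that appendix, use of order $1/h_n$ disjoint bumps in $\mathcal X_0$, all away from $0$. Each has divergence at most $Cc^2\log n$ from $g=0$. For small $c$, Fano's inequality gives the bound. □
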